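# Semi-Supervised Learning from Sparse Seeds: The Threshold of Distance Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Distance diffusion labels a node of a graph by drawing random edge lengths, consulting the closest labeled nodes, and averaging over the draws. It was designed for graphs with very few labeled nodes, and it leaves the length distribution to the user. We ask when the resulting label is better than a guess, and which distribution is best.

We answer both questions for the two-class block model with mean degree $d$ and edge correlation $\lambda$, as the labeled fraction tends to zero. Every distribution of independent, identically distributed lengths has a sharp threshold in $\lambda$, which we express through its Laplace transform. The best threshold is $d\lambda^4=1$. It is attained only by keeping each edge with probability $1/\sqrt d$ and counting hops. In the same limit, fixed lengths, nearest-seed reach diffusion, label propagation, and Personalized PageRank are no better than a guess for any $\lambda<1$.

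## 1 Introduction

In graph-based semi-supervised learning, a small set $S$ of *seeds* comes with classes $y_v$, and we predict the classes of the other nodes. With classes $\pm1$, many methods assign to a node $o$ a soft label

$$f=\sum_{v\in S}q_v y_v \tag{1}$$

and predict its sign. The weights $q_v\ge0$ depend on the graph and on the positions of the seeds. Label propagation [16] and Personalized PageRank (PPR) obtain them from random walks.

Cohen [4] proposed obtaining them from randomized path problems. *Distance diffusion* ranks the nodes by their distance from $o$ under random edge lengths. *Reach diffusion* ranks them by how long their connection to $o$ survives under random edge lifetimes. Each simulation favors seeds of small rank, and $q_v$ is the average over simulations. Rosenfeld and Globerson [15] studied nearest-seed labels of this kind as a competition between infections.

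Both papers prove that simulations approximate the soft label. Their evidence that it predicts the class is experimental. On the movie data of [4], random lengths beat fixed lengths and label propagation, and their lead over fixed lengths was larger with fewer seeds. On the blog data of the same paper, randomization did not help. Averaging a randomized nearest neighbor rule is a familiar way to reduce variance [8], but this does not tell us how much can be gained on a graph, or how the lengths should be drawn.

The standard benchmark for such questions is the sparse stochastic block model. Kanade, Mossel, and Schramm [9] showed that, with two classes and a vanishing fraction of seeds, prediction is impossible below the Kesten–Stigum bound $d\lambda^2=1$ and is possible by a local algorithm above it; see also [3]. PPR has been analyzed in dense block models [11], and Laplacian methods are known to degenerate with few labels on geometric data [14]. We know of no earlier accuracy threshold for the diffusion kernels.

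### 1.1 Contributions

#### 1.1.1 Distance diffusion

For every length distribution $F$ we give an explicit number $\lambda_F$, in equation (3). Distance diffusion keeps a constant advantage over guessing when $\lambda>\lambda_F$, and its advantage vanishes when $\lambda<\lambda_F$ (Theorem 4.3). The threshold is the same for any fixed number of nearest seeds and for kernel density labels with rank decay $x^{-\gamma}$, $\gamma>1$.

#### 1.1.2 Choice of lengths

We show that $\lambda_F\ge d^{-1/4}$, and that up to scale a single distribution attains equality (Theorem 6.1). It is the independent cascade [10] with activation probability $d^{-1/2}$. For nearest-seed labels we also determine the order of the number of simulations needed.

The following intuition explains the optimum. Let a fraction $\delta$ of the nodes be seeds, and keep each edge with probability $p$. A simulation finds its seed $k$ hops away, where $\delta(dp)^k\approx1$. The graph has about $p^{-k}$ seeds at that distance, each with correlation $\lambda^k$ to $o$. Their average is informative when $\lambda>\sqrt p$. Lowering $p$ helps until the few seeds closest to $o$ become the main source of noise, which happens at $p=d^{-1/2}$.

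#### 1.1.3 Reach diffusion and spectral kernels

Label propagation, PPR, and nearest-seed reach diffusion fail for every $\lambda<1$, even if the stopping probability of the walk is tuned to the seed density (Theorem 5.3). For every $d>1$ there is therefore a range of models on which distance diffusion succeeds and these methods fail.

| Method | Threshold in $\lambda$ | At $d=10$ |
|---|---|---|
| Label propagation, PPR, nearest-seed reach diffusion | $1$ | $1$ |
| Distance diffusion, fixed lengths | $1$ | $1$ |
| Distance diffusion, exponential lengths | equation (13) | $0.758$ |
| Distance diffusion, best lengths | $d^{-1/4}$ | $0.562$ |
| Best possible algorithm [9] | $d^{-1/2}$ | $0.316$ |

### 1.2 Overview

Section 2 defines the model and passes to a random tree. Section 3 estimates the seed weights, and Section 4 derives the threshold. Section 5 treats reach diffusion and the spectral kernels. Section 6 chooses the lengths and the number of simulations. The appendix justifies the passage to the tree.

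## 2 Model

Fix $d>1$ and $0<\lambda<1$. Each of $n$ nodes has an independent uniform class $y_v\in\{\pm1\}$. Nodes $v,w$ are joined independently with probability $d(1+\lambda y_vy_w)/n$. Each node is a seed independently with probability $\delta$.

The *advantage* of a rule (1) at a fixed node $o$ is $\mathrm{Adv}_n(\delta)=\mathsf E[y_o\operatorname{sgn}f]$. If a fair coin is used when $f=0$, the accuracy is $(1+\mathrm{Adv}_n)/2$. For all our rules the limit $\mathrm{Adv}(\delta)=\lim_n\mathrm{Adv}_n(\delta)$ exists. A rule **succeeds** if $\liminf_{\delta\to0}\mathrm{Adv}(\delta)>0$, and **fails** if $\mathrm{Adv}(\delta)\to0$.

Asymptotic notation and "whp" refer to $\delta\to0$, and $O_P,o_P$ denote orders in probability. Positive constants $c,C$ do not depend on $\delta$. We write
$$T=\ln(1/\delta),\qquad k_0=\log_d(1/\delta).$$

### 2.1 Distance diffusion labels

A simulation gives each edge an independent length $\ell\in(0,\infty]$ with a fixed distribution $F$, where $p=\Pr(\ell<\infty)>0$. We order the nodes at finite distance from $o$ by that distance, breaking ties uniformly at random. Let $N_v$ be the position of $v$.

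Following [4], the simulation weights the seeds in one of two ways.

- **Nearest seeds.** For a fixed $K\ge1$, set $\omega_v=1$ for the first $K$ seeds and $\omega_v=0$ for the others.
- **Kernel density.** For a fixed $\gamma>1$, set $\omega_v=N_v^{-\gamma}/\sum_{j\in S}N_j^{-\gamma}$.

Seeds at infinite distance get weight zero. The weight $q_v$ is the expectation of $\omega_v$ given the graph and $S$.

Let $m(\theta)=\mathsf E[e^{-\theta\ell};\ell<\infty]$. If $dp\le1$, define $\lambda_F=1$. If $dp>1$, rescale the lengths so that $d\,m(1)=1$, which does not change the ranks, and put

$$\psi(\theta)=-\log_d m(\theta),\qquad \nu=\max\{\psi(\theta)-\theta:\ 0\le\theta\le1,\ \psi(\theta)\ge\tfrac12\}. \tag{2}$$

The threshold will be

$$\boxed{\lambda_F=d^{\,\psi(1-\nu)-1}=\frac1{d\,m(1-\nu)}.} \tag{3}$$

The function $\psi$ is continuous, strictly increasing, and smooth for $\theta>0$, with $0\le\psi(0)<1=\psi(1)$. It is affine if $\ell$ takes a single finite value, and strictly concave otherwise. Hence $0\le\nu<1$, and $\nu=0$ exactly when $\ell$ is constant. We write $\theta_*$ for a maximizer in (2). Since $\psi(\theta_*)\le1$, we have $\theta_*\le1-\nu$.

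### 2.2 Signal and noise on the tree

Let $\mathcal T$ be a Galton–Watson tree with root $o$ and Poisson$(d)$ offspring, and let $|v|$ denote depth. Seeds are chosen as before. For the classes we use the usual cluster representation [6]. Each edge is *copying* independently with probability $\lambda$, and each cluster of copying edges receives an independent uniform class.

**Lemma 2.1.** *For each rule in this paper, $\mathrm{Adv}_n(\delta)$ converges to the advantage of the same rule at the root of $\mathcal T$.*

The proof is in the appendix. From now on we work on $\mathcal T$.

Write $y_of=W+Z$. The *signal* $W$ is the total weight in the cluster of the root. The *noise* $Z$ is the sum of the weights of the other clusters, with independent uniform signs. By symmetry of $Z$,

$$\Pr(|Z|<W)\le\mathrm{Adv}(\delta)\le\Pr(|Z|\le W,\ W>0). \tag{4}$$

The probability that $\mathcal T$ is finite and contains a seed tends to zero. To prove failure it therefore suffices to consider infinite trees.

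**Lemma 2.2.** *Condition on the tree, the seeds, and the weights. If at least $M$ seeds have weight at least $x>0$, then for all $w\ge0$,*
$$\Pr(|Z|\le w)\le C(1+w/x)/\sqrt M .$$

*Proof.* Seeds whose parent edge is not copying lie in distinct clusters, none containing the root. By Chebyshev's inequality, at least $(1-\lambda)M/2$ of our seeds have this property, except with probability $O(1/M)$. Condition on the clusters. By the Erdős–Littlewood–Offord inequality [5], a randomly signed sum with $M'$ coefficients of size at least $x$ lies in a given open interval of length $2x$ with probability at most $1/\sqrt{M'}$. Cover $[-w,w]$ by such intervals. ∎

## 3 Estimating the seed weights

We use two standard identities for Poisson trees. For nonnegative $\Phi$,
$$\mathsf E\sum_{v\in S,\,|v|=k}\Phi(v)=\delta d^k\,\mathsf E_k\Phi(v).$$
Under $\mathsf E_k$, the tree is a path of $k$ edges from $o$ to a seed $v$, with an independent copy of $\mathcal T$, a *side tree*, rooted at every path node.

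The second identity concerns ordered pairs of distinct seeds $v,v'$ at depths $r+k$ and $r+k'$, whose last common ancestor has depth $r$. The factor is $\delta^2d^{r+k+k'}$, and the measure $\mathsf E_{r,k,k'}$ attaches side trees to the union of the two paths. Both identities follow by applying the Mecke formula in each generation.

Let $L_i$ be a sum of $i$ independent lengths, with $L_0=0$. On the path to $v$, we take $L_i$ to be the distance from $v$ to its $i$th ancestor. Define
$$U_z(t)=\sum_{k\ge0}z^k\Pr(L_k\le t).$$
The number $B(t)$ of nodes within distance $t$ of the root has mean $U_d(t)$.

### 3.1 Growth of neighborhoods

As usual in first passage percolation on sparse graphs [2], we view $B(t)$ as a branching process in continuous time.

**Lemma 3.1.** *Let $dp>1$.*

1. *If $\theta>0$ and $z\,m(\theta)=1$, then $ce^{\theta t}\le U_z(t)\le Ce^{\theta t}$ for $t\ge0$.*
2. *There are $c_0\in(0,1]$ and $\rho<(dp)^{-2}$ such that $\Pr(B(t)<c_0e^t)\le\rho$ for all $t\ge0$.*

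*Proof.* The measure $ze^{-\theta x}F(dx)$ is a probability distribution on $(0,\infty)$ with finite mean. If $\tilde U$ is its renewal measure, then $U_z(t)=\int_{[0,t]}e^{\theta x}\tilde U(dx)$. By the renewal theorem [7], the $\tilde U$-measure of intervals of a suitable fixed length in $[0,\infty)$ lies between two positive constants. Together with $U_z(t)\ge1$, this proves the first claim.

Counting pairs by their last common ancestor gives
$$\mathsf EB(t)^2=\sum_r d^r\,\mathsf E\,U_d(t-L_r)^2\le Ce^{2t}\sum_r(d\,m(2))^r\le Ce^{2t}.$$
By the Paley–Zygmund inequality, some $c_1\in(0,1)$ satisfies $\Pr(B(t)\ge c_1e^t)\ge c_1$ for all $t\ge0$.

The nodes at finite distance form a Poisson$(dp)$ tree. Let $\rho_0$ be its extinction probability. On survival its generation sizes tend to infinity. So for any $M$ and $\epsilon$ there are a depth $r$ and a distance $t_0$ such that, with probability at least $1-\rho_0-\epsilon$, some $M$ nodes of depth $r$ lie within distance $t_0$. Their subtrees are independent, and therefore
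$$\Pr(B(t)<c_1e^{t-t_0})\le\rho_0+\epsilon+(1-c_1)^M.$$
For $t<t_0$ the event is empty. Thus $\rho$ can be taken arbitrarily close to $\rho_0$. Finally, $\rho_0=e^{-dp(1-\rho_0)}$ gives
$$dp=\frac{\ln(1/\rho_0)}{1-\rho_0}<\rho_0^{-1/2},$$
because the logarithmic mean of $1$ and $\rho_0$ exceeds their geometric mean. ∎

### 3.2 Upper bounds

The weights $q_v$ depend on each other through the tree and the seeds. The bound $\rho<(dp)^{-2}$ lets us separate them by Cauchy–Schwarz. For $dp>1$, set
$$\chi=p\sqrt\rho<1/d,\qquad b_r=\mathsf E\min\{1,e^{T-L_r}\},\qquad a_k=\sum_{r=0}^k\chi^{k-r}b_r.$$

**Lemma 3.2.** *If $dp>1$, then*
$$\mathsf E_kq_v\le Ca_k,\qquad \mathsf E_kq_v^2\le Ca_k^2,\qquad \mathsf E_{r,k,k'}\,q_vq_{v'}\le Ca_{r+k}a_{r+k'}.$$

*Proof.* First fix the order of the nodes. Let $N^*$ be the rank of the $K$th seed, or $\infty$ if there is none, taking $K=1$ for kernel density. Both weightings satisfy $\omega_v\le\min\{N^*,N_v\}/N_v$. The numerator is stochastically dominated by a sum of $K$ geometric variables of mean $1/\delta$, also when some nodes are forced to be seeds. Hence

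$$\mathsf E[\omega_v^2\mid\text{order}]\le C\min\{1,(\delta N_v)^{-2}\}. \tag{5}$$

Now let $|v|=k$, and fix only the lengths on the path to $v$. If one of them is infinite, then $\omega_v=0$. Suppose all are finite. In the side tree of the $i$th ancestor, the nodes within distance $L_i-1$ of that ancestor precede $v$. Applying Lemma 3.1 to the independent side trees $i=r,\dots,k$ gives
$$\Pr(N_v<c_0e^{L_r-1})\le\rho^{k-r+1}.$$
The event is empty when $L_r<1$.

Consider the largest $r\le k$ with $N_v\ge c_0e^{L_r-1}$. It takes a given value $r$ with probability at most $\rho^{k-r}$. By (5),
$$\mathsf E[\omega_v^2\mid\text{path lengths}]^{1/2}\le C\sum_{r=0}^k\rho^{(k-r)/2}\min\{1,e^{T-L_r}\}\,\mathbf 1\{L_k<\infty\}.$$
The right side has expectation $Ca_k$, which proves the first bound. The same estimate holds under the two-seed measure.

For the other bounds, write $q_vq_{v'}=\mathsf E[\omega_v\omega'_{v'}\mid\mathcal T,S]$, using two independent simulations and allowing $v=v'$. Condition on the path lengths of $v$ in the first simulation and of $v'$ in the second, and apply Cauchy–Schwarz. The two sets of path lengths are independent, so the resulting expectation factors. ∎

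For $0\le\theta\le1$ we have $b_r\le\delta^{-\theta}m(\theta)^r$ and $\chi<1/d\le m(\theta)$. Therefore

$$a_k\le C\delta^{-\theta}m(\theta)^k. \tag{6}$$

### 3.3 Lower bounds

This subsection allows any $p$. Given the order, a seed $v$ at finite distance satisfies $\mathsf E[1-\omega_v]\le C\delta N_v$. Indeed, another seed precedes it with probability at most $\delta N_v$. For kernel density, later seeds cost at most
$$\delta\sum_{N>N_v}(N_v/N)^\gamma\le\delta N_v/(\gamma-1).$$
Counting the predecessors of $v$ in each side tree gives, when $L_k<\infty$,

$$\mathsf E_k[1-\omega_v\mid\text{path lengths}]\le C\delta\sum_{i=0}^kU_d(L_i). \tag{7}$$

**Lemma 3.3.** *Fix $\sigma>1$ and let $k=\lceil\sigma k_0\rceil$. Suppose $t=t(\delta)$ satisfies $\delta kU_d(t)\to0$ and $\pi:=\Pr(L_k\le t)>0$. If $W=o_P(\pi\sqrt{\delta d^k})$, then distance diffusion fails.*

*Proof.* A seed at depth $k$ has
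$$q_v\ge\pi-\mathsf E[(1-\omega_v)\mathbf 1\{L_k\le t\}\mid\mathcal T,S].$$
By (7), the subtracted term has $\mathsf E_k$-mean $o(\pi)$. So the expected number of depth-$k$ seeds with $q_v<\pi/2$ is $o(\delta d^k)$.

The size of generation $k$ divided by $d^k$ converges to a limit that is almost surely positive on infinite trees [1]. Since $\delta d^k\to\infty$, the number of depth-$k$ seeds with $q_v\ge\pi/2$, divided by $\delta d^k$, converges in probability to the same limit.

Choose $w=o(\pi\sqrt{\delta d^k})$ such that $W\le w$ whp. Apply Lemma 2.2 with $x=\pi/2$, and then (4). ∎

## 4 The threshold

### 4.1 Above the threshold

Suppose $\lambda>\lambda_F$. Then $dp>1$ and $\nu>0$, and by (3) there is a unique $u\in(1-\nu,1)$ with

$$d\lambda\,m(u)=1. \tag{8}$$

Put $s=\delta^{1-u}$. This is the order of the signal, and it exceeds $\delta^\nu$ by a power of $1/\delta$. Also $d\lambda^2>1$, since $\psi(1-\nu)\ge\psi(\theta_*)\ge1/2$.

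As $d\lambda\chi<1$ and $u<1$, Lemma 3.1 gives

$$\sum_k(d\lambda)^ka_k\le C\sum_r(d\lambda)^rb_r=C\int_0^\infty e^{-x}U_{d\lambda}(T+x)\,dx\le C\delta^{-u}. \tag{9}$$

In particular, $\mathsf EW\le Cs$.

**Lemma 4.1.** *Distance diffusion succeeds when $\lambda>\lambda_F$.*

*Proof.* Fix a small $\epsilon>0$ and let $k_1=(1-\epsilon)k_0$. A seed of depth less than $k_1$ exists with probability $O(\delta^\epsilon)$. We may therefore replace the weights at those depths by zero. With these truncated weights, define
$$X=\sum_vq_v\lambda^{|v|},\qquad Q=\sum_{v,v'}q_vq_{v'}\lambda^{\mathrm{hops}(v,v')},$$
where $\mathrm{hops}(v,v')$ counts the edges between $v$ and $v'$. We claim that

$$\mathsf EX\ge cs,\qquad \mathsf EQ\le Cs^2. \tag{10}$$

*First moment.* Let $t=T-t_0$ for a constant $t_0$. By (7), the mean of $X$ before truncation is at least
$$\delta U_{d\lambda}(t)-C\delta^2\sum_k(d\lambda)^k\sum_{i\le k}\mathsf E[e^{L_i};L_k\le t].$$
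Write $k=i+j$ and $L_k=L_i+L'_j$. The double sum is at most
$$\sum_j(d\lambda)^j\,\mathsf E\big[e^{t-L'_j}U_{d\lambda}(t-L'_j)\big]\le Ce^{(1+u)t}\sum_j\big(d\lambda\,m(1+u)\big)^j\le Ce^{(1+u)t}.$$
The mean is thus at least $se^{-ut_0}(c-Ce^{-t_0})$, a positive multiple of $s$ once $t_0$ is large. By Lemma 3.2 and (6), truncation removes at most
$$C\delta^{1-\theta_*}\sum_{k\le k_0}(d\,m(\theta_*))^k\le C\delta^\nu=o(s).$$

*Second moment.* Let $\theta=\theta_*+\epsilon\le1$, so that $d\,m(\theta)^2<1$. The diagonal of $Q$ satisfies

$$\mathsf E\sum_{|v|\ge k_1}q_v^2\le C\delta^{1-2\theta}\big(d\,m(\theta)^2\big)^{k_1}\le C\delta^{2\nu-3\epsilon}=o(s^2), \tag{11}$$

provided $\epsilon$ is small. By Lemma 3.2 and (9), the other terms contribute at most
$$C\delta^2\sum_rd^r\Big(\sum_k(d\lambda)^ka_{r+k}\Big)^2\le C\delta^{2-2u}\sum_r(d\lambda^2)^{-r}\le Cs^2.$$
This proves (10).

*The sign.* For a constant $D$, let $\Pr^D$ be the law in which all edges in the first $D$ levels are made copying. Once $k_1\ge D$,
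$$\mathsf E^DW=\lambda^{-D}\mathsf EX,\qquad \mathsf E^DW^2\le\lambda^{-2D}\mathsf EQ,\qquad \mathsf E^DZ^2\le\mathsf EQ.$$
The second relation holds because a path contains at most $2D$ forced edges. The third holds because clusters other than the root's contain none.

By Paley–Zygmund, $\Pr^D(W\ge c\lambda^{-D}s)\ge c'$, with $c,c'>0$ independent of $D$. By Chebyshev, $\Pr^D(|Z|\ge c\lambda^{-D}s)\le C\lambda^{2D}$. Fix $D$ to make the latter at most $c'/4$. Then fix $M$ so that the first $D$ levels have more than $M$ edges with probability at most $c'/4$.

Given a tree with at most $M$ such edges, all of them are copying with probability at least $\lambda^M$. Hence $\Pr(|Z|<W)\ge\lambda^Mc'/2$, and (4) completes the proof. ∎

### 4.2 Below the threshold

**Lemma 4.2.** *Distance diffusion fails when $\lambda<\lambda_F$.*

*Proof.* Suppose first that $dp>1$. By (3) and continuity, there is $\theta_0\in(0,1-\nu)$ with $d\lambda\,m(\theta_0)<1$. Lemma 3.2 and (6) give

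$$\mathsf EW\le C\delta\sum_k(d\lambda)^ka_k\le C\delta^{1-\theta_0},\qquad\text{where }1-\theta_0>\nu. \tag{12}$$

*Case 1: $dp>1$ and $\nu>0$.* Take $\theta>0$ and $\sigma$ with $1<\sigma<1/\psi'(\theta)$. Let $k=\lceil\sigma k_0\rceil$ and $t=\tau T$, where $\sigma\psi'(\theta)<\tau<1$. Then $\delta kU_d(t)\to0$.

Under the tilted length distribution $e^{-\theta x}F(dx)/m(\theta)$, the law of large numbers gives $L_k/T\to\sigma\psi'(\theta)$. Since $\pi=m(\theta)^k\,\tilde{\mathsf E}[e^{\theta L_k};L_k\le t]$, we obtain
$$\pi\sqrt{\delta d^k}\ge\delta^{\Gamma+o(1)},\qquad \Gamma=\sigma\psi(\theta)-\sigma\theta\psi'(\theta)-\frac{\sigma-1}2.$$
By (12) and Lemma 3.3, it suffices to show that $\inf\Gamma\le\nu$.

We have $\psi'(\theta)<1$ for $\theta>\theta_*$. For strictly concave $\psi$ this follows from the maximality of $\theta_*<1$, and for affine $\psi$ it follows from $\nu>0$. There are two possibilities.

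- If $\theta_*=0$ or $\psi'(\theta_*)=1$, let $\sigma\downarrow1$, so that $\Gamma\to\psi(\theta)-\theta\psi'(\theta)$. As $\theta\downarrow\theta_*$, the upper limit of this expression is at most $\psi(\theta_*)-\theta_*=\nu$.
- Otherwise $\theta_*>0$ and $\psi'(\theta_*)<1$, so the constraint $\psi(\theta_*)\ge1/2$ is tight. Take $\theta=\theta_*$ and let $\sigma\uparrow1/\psi'(\theta_*)$. Then $\Gamma\to1/2-\theta_*=\nu$.

*Case 2: $dp>1$ and $\nu=0$.* Lengths are constant, so rank increases with depth. Let $k=\lceil(1+\epsilon)k_0\rceil$ for a small $\epsilon$. On an infinite tree, the number of depth-$k$ seeds tends to infinity in probability. The expected number of seeds of depth at most $k$ in the root's cluster is $\delta\sum_{j\le k}(d\lambda)^j\to0$. For nearest seeds, this gives $W=0$ whp.

For kernel density, fix any order. Whp no seed has rank at most $\delta^{\epsilon-1}$. The later ranks contribute $O(\delta^{\gamma(1-\epsilon)+\epsilon})$ in expectation to the denominator of $\omega_v$. So whp over the tree and seeds, that denominator is at most $\delta^{\gamma(1-\epsilon)}$ with conditional probability at least $1/2$.

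Also, whp at most $\delta^{-1-2\epsilon}$ nodes have depth at most $k$. Every depth-$k$ seed then has $q_v\ge\delta^{3\gamma\epsilon}/2$. Choose $3\gamma\epsilon<1-\theta_0$, and apply (12), Lemma 2.2, and (4).

*Case 3: $dp\le1$.* We have $q_v\le p^{|v|}$, and whp all seeds have depth at least $(1-\epsilon)k_0$. Summing $\delta(d\lambda p)^j$ over these depths gives
$$W=O_P\big((\lambda p)^{(1-\epsilon)k_0}\big).$$
Choose $x$ with $\Pr(\ell\le x)\ge(1-\epsilon)p$. Take $k=\lceil(1+\epsilon)k_0\rceil$ and $t=kx$. Then $\pi\ge((1-\epsilon)p)^k$, so $W=o_P(\pi)$ for small $\epsilon$.

For every $\eta>0$ we have $d\,m(\eta)<1$ and $U_d(t)\le e^{\eta t}/(1-d\,m(\eta))$. Thus $\delta kU_d(t)\to0$, and Lemma 3.3 applies. ∎

The two lemmas together give our main result.

**Theorem 4.3.** *For every $d>1$ and every length distribution $F$, distance diffusion with nearest-seeds or kernel density weights succeeds if $\lambda>\lambda_F$ and fails if $\lambda<\lambda_F$.*

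In particular, every nonconstant length distribution with $dp>1$ succeeds on a nonempty range of $\lambda$, whereas constant lengths never succeed.

## 5 Reach diffusion and spectral kernels

We consider three more rules. The first two use a simple random walk from $o$ that stops with probability $\beta<1$ before each step. We allow $\beta$ to depend on $\delta$.

- **Label propagation.** Here $q_v$ is the probability that $v$ is the first seed visited. The case $\beta=0$ is the harmonic rule of [16].
- **PPR.** Here $\beta>0$, and $q_v$ is the expected number of visits to $v$.
- **Nearest-seed reach diffusion.** Edges have independent lifetimes with a common continuous distribution. Starting at $o$, repeatedly cross the longest-lived edge leaving the explored set. Then $q_v$ is the probability that $v$ is the first seed found.

The last exploration lists nodes in nonincreasing order of the survival times of [4]. Those times have many ties, and the exploration specifies how we break them.

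For any node $v$, let $h_S(v)$ be its weight when the seed set is $S\cup\{v\}$. For $v\notin S$ and $w\in S$, all three rules satisfy
$$h_S(w)-h_S(v)\le h_{S\cup\{v\}}(w)\le h_S(w).$$
For PPR the weights do not change. For the other two rules, $w$ loses weight only when $v$ is found before every seed of $S$.

Fix an integer $M\ge1$. Let $x(S)$ be the $M$th largest seed weight, or zero if fewer than $M$ are positive. The inequality above gives $x(S\cup\{v\})\ge x(S)-h_S(v)$. We will also use the insertion identity
$$(1-\delta)\,\mathsf E\sum_{v\in S}\Phi(v,S)=\delta\,\mathsf E\sum_{v\notin S}\Phi(v,S\cup\{v\}),$$
which holds on any fixed tree.

**Lemma 5.1.** *Suppose that adding a seed never increases the other seed weights. Then $A(S)=\{v:h_S(v)>x(S)\}$ satisfies $\mathsf E[\,|A(S)|\mid\mathcal T]\le M/\delta$.*

*Proof.* Call a seed *leading* if at most $M-1$ other seeds have weight at least as large. There are at most $M$ leading seeds. Every $v\in A(S)\setminus S$ is leading in $S\cup\{v\}$. The insertion identity bounds the expected number of such nodes by $(1-\delta)M/\delta$. Also $|A(S)\cap S|<M$. ∎

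The next lemma uses the fact that these explorations visit few nodes at each depth. We adopt the conventions $0/0=0$ and $h/0=\infty$ for $h>0$.

**Lemma 5.2.** *There is $\eta\in(0,1)$ such that almost every infinite $\mathcal T$ has a finite constant $C_{\mathcal T}$ with the following property. For each of the three rules, all $S$ and $\beta$, and all $x\ge0$, the set $A=\{v:h_S(v)>x\}$ satisfies*
$$\sum_v\lambda^{|v|}\min\{1,h_S(v)/x\}\le C_{\mathcal T}(1+|A|)^{1-\eta}.$$

*Proof.* Run the walk or the reach exploration without seeds or stopping. We first show that $Y=\sum_{v\text{ visited}}z^{|v|}$ has all moments, for every $z\in(0,1)$, when we also average over the tree.

Whenever the walk visits a new node at depth $k$, the subtree of that node is a fresh copy of $\mathcal T$. Supercritical Galton–Watson trees are almost surely transient on survival [12], so the walk stays in this subtree forever with a fixed positive probability. The number of visited nodes at each depth is therefore dominated by a fixed geometric variable. Minkowski's inequality bounds the moments of $Y$.

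For reach diffusion, choose $p'<1$ with $1<dp'<1/z$. Call an edge *strong* if its lifetime is in the top $p'$ fraction of the distribution. Each crossing of any other edge enters a fresh strong component, which is a Poisson$(dp')$ tree. After entering an infinite component, the exploration crosses only strong edges. It thus enters at most a geometric number of components. The $k$th generation of a component has $L^r$ norm $O((dp')^k)$ for each fixed $r$. Minkowski's inequality again applies.

Let $\mathcal T_b$ be the subtree at $b$. Let $H_b(v)$ be the probability that the process, run from $b$ in $\mathcal T_b$ alone, visits $v$. By Jensen's inequality,
$$\Lambda_z(b)=\sum_{v\in\mathcal T_b}z^{|v|-|b|}H_b(v)$$
has all moments, and so does $\deg(b)$. Since depth $k$ has $d^k$ nodes in expectation, Borel–Cantelli shows that both quantities are almost surely $O(e^{\epsilon|b|})$, uniformly in $b$, for each $\epsilon>0$.

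A process that finds $v\in\mathcal T_b$ must first find $b$. Its later steps inside $\mathcal T_b$ form an initial segment of an independent run in $\mathcal T_b$ alone. Hence $h_S(v)\le h_S(b)H_b(v)$ for label propagation and reach diffusion.

For PPR the same bound holds with an additional factor, the expected number of visits to $v$ starting from $v$. This is at most $\deg(v)(|v|+\mathcal R)$, where $\mathcal R<\infty$ is the effective resistance from $o$ to infinity, so it too is $O(e^{\epsilon|v|})$. Taking $z=\lambda e^\epsilon<1$, we obtain for all three rules
$$\sum_{v\in\mathcal T_b}\lambda^{|v|}h_S(v)\le C_{\mathcal T}(\lambda e^{2\epsilon})^{|b|}h_S(b).$$

Assign each $v\notin A$ to the first node $b\notin A$ on the path from $o$ to $v$. Then $h_S(b)\le x$, and $b$ is the root or a child of a node of $A$. Choosing $\lambda e^{3\epsilon}=\sqrt\lambda$, the sum in the lemma is at most
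$$C_{\mathcal T}\Big(1+\sum_{v\in A}\lambda^{|v|/2}\Big).$$
At most $C_{\mathcal T}d^k$ nodes have depth at most $k$. Splitting the last sum at depth $\frac12\log_d(1+|A|)$ proves the claim. ∎

**Theorem 5.3.** *Label propagation, PPR, and nearest-seed reach diffusion fail for all $d>1$ and $0<\lambda<1$, for every choice of $\beta=\beta(\delta)$.*

*Proof.* The bound $x(S\cup\{v\})\ge x(S)-h_S(v)$ implies
$$\min\{1,h_S(v)/x(S\cup\{v\})\}\le2\min\{1,h_S(v)/x(S)\}.$$
Fix an infinite tree as in Lemma 5.2. The insertion identity, the two lemmas, and Jensen's inequality give
$$\mathsf E\min\Big\{1,\frac W{x(S)}\Big\}\le\mathsf E\sum_{v\in S}\lambda^{|v|}\min\Big\{1,\frac{q_v}{x(S)}\Big\}\le\frac{2\delta}{1-\delta}\,C_{\mathcal T}\Big(1+\frac M\delta\Big)^{1-\eta}\longrightarrow0.$$
So $W\le x(S)$ whp. If $x(S)=0$, this means $W=0$. If $x(S)>0$, Lemma 2.2 gives $\Pr(|Z|\le x(S))\le C/\sqrt M$. By (4), $\limsup\mathrm{Adv}(\delta)\le C/\sqrt M$, and $M$ is arbitrary. ∎

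## 6 Parameter setting

### 6.1 The length distribution

**Theorem 6.1.** *Every length distribution has $\lambda_F\ge d^{-1/4}$. Equality holds exactly when $\ell$ takes one finite value with probability $d^{-1/2}$ and is infinite otherwise.*

*Proof.* We may assume $dp>1$ and $\nu>0$. The function $g(\theta)=\psi(\theta)-\theta$ is concave, with $g(\theta_*)=\nu$ and $g(1)=0$. Since $\theta_*\le1-\nu$,
$$g(1-\nu)\ge\frac{\nu^2}{1-\theta_*}\ge\nu^2.$$
Consequently $\psi(1-\nu)\ge1-\nu+\nu^2\ge3/4$, and (3) gives the bound.

Equality forces $\nu=1/2$ and $\theta_*=0$, and it rules out strict concavity. Thus $\psi(\theta)=(1+\theta)/2$, which is the stated distribution. Conversely, this $\psi$ has $\nu=1/2$ and $\psi(1-\nu)=3/4$. ∎

**Independent cascade.** If edges are kept with probability $p=d^{-x}$, $0\le x<1$, then $\psi(\theta)=x+(1-x)\theta$. Formula (3) gives $\lambda_F=\sqrt p$ for $x\le1/2$, and $\lambda_F=d^{-x(1-x)}$ for $x\ge1/2$.

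**Exponential lengths.** Here $\psi(\theta)=\log_d(1+(d-1)\theta)$. The maximum in (2) occurs where $1+(d-1)\theta$ equals $\xi=(d-1)/\ln d$, which lies in $(\sqrt d,d)$. Therefore

$$\lambda_F=1-\frac{\xi\ln\xi-\xi+1}{d}. \tag{13}$$

For large $d$ this is asymptotic to $\ln\ln d/\ln d$, far above the optimum.

**Exponential lengths with an offset.** Add the offset $\frac12\ln d$ to an exponential of mean $\sqrt d-1$. On $[0,1]$,
$$\psi(\theta)=\theta/2+\log_d\big(1+(\sqrt d-1)\theta\big)\le(1+\theta)/2.$$
For each fixed $\theta>0$, $\psi(\theta)$ tends to this upper bound as $d\to\infty$. Hence $\nu\to1/2$ and $\lambda_F=d^{-1/4+o(1)}$. An offset thus recovers the optimal exponent. The best scheme on the movie data of [4] was also an exponential with an offset, although its rates depended on degrees.

### 6.2 The number of simulations

In practice $q_v$ is replaced by the average of $\omega_v$ over $R=R(\delta)$ independent simulations.

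**Theorem 6.2.** *Let $\lambda>\lambda_F$, define $u$ by (8), and use the nearest seed $(K=1)$. The average of $R$ simulations succeeds if $R=\Omega(\delta^{-2(1-u)})$ and fails if $R=o(\delta^{-2(1-u)})$.*

*Proof.* Replacing the weights by averages preserves $\mathsf EX$ and increases $\mathsf EQ$ by at most $1/R$. If $R=\Omega(s^{-2})$, then (10) still holds, and the last step of Lemma 4.1 gives success.

Suppose $R=o(s^{-2})$. Passing to subsequences, we may assume that $R$ is bounded or tends to infinity. In the first case, $W$ is a multiple of $1/R$, so $\Pr(W>0)\le R\,\mathsf EW\to0$.

In the second case, a simulation finds a seed with at least the probability that $o$ reaches infinitely many nodes. Since $dp>1$, this probability is positive on almost every infinite tree [12]. By (11), the expected number of pairs of simulations that return the same seed of depth at least $k_1$ is $o(R^2s^2)=o(R)$. Whp there are no shallower seeds.

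Thus whp at least $c_{\mathcal T}R$ distinct seeds have weight at least $1/R$, for some $c_{\mathcal T}>0$. Since $W=O_P(s)$, Lemma 2.2 with $s\ll w\ll R^{-1/2}$ gives failure. ∎

For the optimal lengths, the required number of simulations is of order $(1/\delta)^{4\log_d(1/\lambda)}$. The exponent is below $1$ throughout the range of success.

## 7 Conclusion

With sparse seeds, the randomness of the lengths is what allows distance diffusion to recover the classes of a block model. It succeeds where label propagation and PPR fail, but no common length distribution takes it below $d\lambda^4=1$, so it stays short of the Kesten–Stigum bound.

Our results take $n\to\infty$ before $\delta\to0$, with $F$ fixed. We have not treated the critical point $\lambda=\lambda_F$, the decay $1/x$, or the degree-dependent lengths used in the experiments of [4]. It would be interesting to know whether dependence between edge lengths can lower the threshold.

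## Appendix A: From the graph to the tree

*Proof of Lemma 2.1.* Fix $\delta$. For each fixed radius, the ball around $o$, with its classes and seeds, can be coupled to the corresponding ball of $\mathcal T$ so that they agree with probability tending to one as $n\to\infty$ [13, Proposition 4.2].

Truncate each rule after its first $r$ distinct nodes, or after $r$ steps for PPR. The truncated label depends only on the ball of radius $r+1$. Its expected absolute difference from $f$ tends to zero as $r\to\infty$, uniformly over graphs:

- For rules that stop at the first $K$ seeds, the probability of listing $r$ nodes with fewer than $K$ seeds tends to zero.
- For kernel density, the first seed has a rank with geometric tails, and $\sum_N N^{-\gamma}$ converges.
- For PPR, the omitted weight is at most $(1-\beta)^r/\beta$.

So we can couple the models to make $y_of$ converge in probability to its value on the tree. It remains to handle the discontinuity of the sign at zero. Define $h_S$ as in Section 5, and let $A_0=\{v:h_S(v)>0\}$ on the tree.

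If $A_0$ is finite, the rule almost surely finishes before listing a node outside $A_0$. A finite ball then determines $f$ exactly, and the coupled labels agree with probability tending to one. The same holds for the average of finitely many nearest-seed simulations, each of which almost surely finishes.

If $A_0$ is infinite, then almost surely infinitely many seeds have positive weight. For kernel density this holds because every seed has positive weight. For the other rules, adding a seed cannot increase the other weights. If fewer than $M$ seeds have positive weight, then $A_0=A(S)$, which is almost surely finite by Lemma 5.1.

Thus, when $A_0$ is infinite, almost surely infinitely many clusters have positive weight. Given the clusters, the Erdős–Littlewood–Offord inequality shows that $Z$ has no atoms, so $f\ne0$ almost surely.

In both cases $y_o\operatorname{sgn}f$ converges in probability. It is bounded, so its expectation converges as well. ∎
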